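# Optimal Initialization-Time Bounds for MI-TET in Quantum Policy Gradient Pipelines with Independent Uniform Angles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jeong, Ji and Jeong proposed the mutual information between the action and the discretized reward (MI-TET) as a diagnostic for quantum policy gradient. Their inequalities do not use the structure of the circuit, and they left open what that structure adds to prescreening. We study this question for circuits of arbitrary width and depth whose angles are independent and uniform, with each angle entering one Pauli rotation. For Born-rule policies in one-shot games, we prove a sharp hypercontractive inequality. Over a window of random initializations, it lowers the coefficient of MI-TET in the expressivity theorem from $1$ to $1/2$. Under bounded Fisher information, it also shows that the gradient exceeds a fixed threshold above the discretization error with probability at most $\mu_M^{2-o(1)}$, where $\mu_M\to0$ is the mean MI-TET. Both $1/2$ and $2$ are optimal. For softmax policies that share their angles across all steps of a finite Markov decision process, we prove depth-independent Poincaré and log-Sobolev inequalities. The fluctuation of the scaled objective over initializations then obeys the trainability bound in mean square, with the score bound replaced by $O(\beta\sqrt{\log 2L})$. Here $\beta$ is the inverse temperature and $L$ is the number of distinct circuit inputs. A two-qubit example with $\beta=1$ shows that the logarithm is necessary.

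## I. Introduction

Training a parameterized quantum circuit (PQC) as a reinforcement learning policy is expensive, because each action requires new circuit evaluations. It is therefore useful to judge an architecture from a few episodes at random initializations. Such a test needs inequalities that connect observable statistics to expressivity and trainability.

Jeong, Ji and Jeong [1] built such a test on MI-TET. They bound the scaled gradient norm in terms of MI-TET and the largest score norm $G_{\max}$. They bound temporal expressivity by MI-TET plus a residual. Assuming that MI-TET concentrates over initializations, they also bound the probability that the initial gradient is non-negligible. They list weakening this assumption, and using features specific to PQCs, as open directions.

In this work, we determine how much these results improve when the angles are independent and uniform and each enters one Pauli rotation. All other gates are arbitrary. We obtain three bounds, each with a matching example.

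1. **Expressivity.** For Born-rule policies in one-shot games, over a window of random initializations, the optimal coefficient of MI-TET is $1/2$.
2. **Prescreening.** In the same setting, with bounded Fisher information, the gradient survival probability is at most the square of the mean MI-TET, up to subpolynomial factors. No concentration assumption is needed.
3. **Finite horizons.** For softmax policies with $P$ angles and $L$ distinct inputs, MI-TET bounds the variance of the objective with a factor $O(\beta^2\min\{P,\log 2L\})$. Combining [1] with the usual Poincaré inequality gives the factor $G_{\max}^2$, which can be of order $\beta^2P$ even when $L=1$. For $\beta=1$ and long horizons, our factor is optimal up to a constant.

In the third result the same angles act at every step, and the environment chooses later circuit inputs from earlier actions. The logarithm is the price of this feedback.

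## II. Preliminary

### A. Policy Gradient Fundamentals

We consider a Markov decision process (MDP) with finite state and action sets, horizon $T$, discount factor $\gamma$ and objective $\eta(\theta)$. Let
$$
\eta':=\frac{\eta}{\sum_{t<T}\gamma^t},\qquad c_t:=\frac{\gamma^t}{\sum_{j<T}\gamma^j}.
$$
Following [1], the signal $Y_t$ is the return-to-go $G_t$ or the action value $Q_t(S_t,A_t)$. Its range is cut into $B$ bins of width $\Delta$. The bin of $Y_t$ is $\tilde Y_t$, and its midpoint is $g(\tilde Y_t)$. Draw an independent time $J$ with law $(c_t)$, and put $\bar S=(J,S_J)$, $A=A_J$ and $\tilde Y=\tilde Y_J$.

**Definition 1 (Instantaneous MI-TET [1]).** At a fixed parameter $\theta$, let
$$
M(\theta):=I(A;\tilde Y\mid\bar S),\qquad V(\theta):=\mathbb E\operatorname{Var}(g(\tilde Y)\mid\bar S).
$$
For a random initialization $\Theta$, let $\mu_M:=\mathbb E M(\Theta)$.

If the score norm is at most $G_{\max}$, the trainability theorem of [1] states that
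$$
\|\nabla\eta'(\theta)\|\le G_{\max}\Big(\sqrt{2V(\theta)M(\theta)}+\Delta/2\Big).\tag{1}
$$
A *one-shot game* has $T=1$ and a fixed state. We allow its reward to be random given the action.

Logarithms are natural, $h$ is the binary entropy, and $\operatorname{Ent}f:=\mathbb E[f\log f]-\mathbb Ef\log\mathbb Ef$. The letters $c,C$ denote positive absolute constants.

### B. Quantum Policy Gradient Framework

**Definition 2 (PQC policies).** Each state $s$ determines a circuit input $x=x(s)\in\{1,\dots,L\}$. The circuit prepares
$$
|\psi_x(\theta)\rangle=U_x(\theta)|0\rangle,\qquad
U_x(\theta)=W_{x,P}R_P(\theta_P)\cdots W_{x,1}R_1(\theta_1)W_{x,0}.
$$
Here $R_j(\alpha)=e^{-i\alpha H_j/2}$, each $H_j$ is a Pauli operator, and the $W_{x,j}$ are arbitrary fixed unitaries. We consider the two policy types of [2].

- A *raw-PQC* (Born-rule) policy is $\pi_\theta(a|s)=\langle\Pi_a\rangle_{x,\theta}$ for a projective measurement $\{\Pi_a\}$.
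- A *softmax-PQC* policy is $\pi_\theta(a|s)\propto\exp(\beta\langle O_a\rangle_{x,\theta})$ for observables with $\|O_a\|\le1$.

Throughout, $\Theta_1,\dots,\Theta_P$ are independent and uniform on $\mathbb R/2\pi\mathbb Z$.

Adding ancillas covers parameter-independent noise and intermediate measurements. The data re-uploading circuits of [2] are covered once their input scalings and observable weights are held fixed. We omit $x$ when the input is fixed.

### C. Concepts of Expressivity and Trainability

For a window of policy snapshots indexed by $Z$, Ref. [1] defines $\mathrm{Expr}=I(A;Z|S)$ and $\text{MI-TET}_{\rm win}=I(A;\tilde Y|S)$ under the pooled distribution. With $\mathrm{Res}:=I(A;Z|\tilde Y,S)$, its expressivity theorem is
$$
\mathrm{Expr}\le\text{MI-TET}_{\rm win}+\mathrm{Res}.\tag{2}
$$
For arbitrary windows this is tight: take one $R_y$ rotation, the snapshots $\theta=0$ and $\theta=\pi$, and $Y=A$.

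We study the *initialization window* $Z=\Theta$. In a one-shot game, $\Theta\to A\to\tilde Y$ is a Markov chain, so
$$
\mathrm{Expr}=I(\Theta;\tilde Y)+\mathrm{Res},\qquad
\text{MI-TET}_{\rm win}=I(\Theta;\tilde Y)+\mu_M.\tag{3}
$$
Improving (2) therefore amounts to bounding $I(\Theta;\tilde Y)$ by a multiple of $\mu_M$. The quantity $I(\Theta;\tilde Y)$ is the policy information capacity of Furuta et al. [3]. The information between action and return was studied earlier by Arumugam et al. [4].

Other trainability bounds use closeness to a unitary design [5] or the structure of particular policies [6]. Small gradients are related to concentration of the objective in [7], with losses that grow with the number of parameters. Quantum hypercontractivity is known for products of certain noisy channels [8, 9]. Our circuits may be noiseless, and their gates need not commute or act on separate qubits. We are not aware of earlier versions of Theorems 1 and 4.

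Several ingredients are borrowed. Theorem 1 uses Bonami's inequality [10] and a scalar erasure-channel inequality of the kind proved by Nair and Wang [11]. Writing an averaged rotation as a mixture of two unitaries is familiar from quantum metrology [12]. The passage from hypercontractivity to information contraction goes back to Ahlswede and Gács [13]. Theorem 4 combines a martingale under a tilted measure, as in [14], with uniform convexity [15].

## III. Main Results

### A. Theorems on Expressivity

**Theorem 1 (Hypercontractivity of PQCs).** *For every circuit in Definition 2, every fixed input, every observable $E\succeq0$ and every $p\ge1$,*
$$
\Big(\mathbb E\,\langle E\rangle_\Theta^{\,2p-1}\Big)^{1/(2p-1)}\le\Big(\mathbb E\,\langle E^p\rangle_\Theta\Big)^{1/p}.\tag{4}
$$

The proof is in Appendix A. The exponent $2p-1$ cannot be raised. For one $R_y$ rotation and $E=I+\varepsilon\sigma_z$, the $L^q$ norm of $\langle E\rangle_\Theta$ is $1+(q-1)\varepsilon^2/4+O(\varepsilon^4)$. The right side of (4) is $1+(p-1)\varepsilon^2/2+O(\varepsilon^4)$.

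For a raw-PQC policy and a function $f\ge0$ of the action, write $\pi_\theta f=\sum_a\pi_\theta(a)f(a)$. Taking $E=\sum_af(a)\Pi_a$ gives
$$
\|\pi_\Theta f\|_{2p-1}\le\|f(A)\|_p,\tag{5}
$$
where $A$ has the pooled distribution.

**Theorem 2 (Expressivity Theorem – One-shot game).** *For every raw-PQC policy and every one-shot game, $I(\Theta;\tilde Y)\le\mu_M$. Equivalently, over the initialization window,*
$$
\mathrm{Expr}\le\tfrac12\,\text{MI-TET}_{\rm win}+\mathrm{Res}.
$$
*The coefficient $1/2$ is optimal, even with two actions and $\mathrm{Res}=0$.*

*Proof.* The two sides of (5) agree at $p=1$. Comparing their right derivatives there gives
$$
2\operatorname{Ent}(\pi_\Theta f)\le\operatorname{Ent}f(A).
$$
Apply this to $f(a)=\Pr(\tilde Y=y\mid A=a)$ and sum over $y$. The result is $2I(\Theta;\tilde Y)\le I(A;\tilde Y)$, and (3) gives both forms of the claim. Optimality is proved in Section IV A. ∎

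In particular, if the discretized reward determines the action, then $\mathrm{Expr}\le\mu_M$.

### B. Initialization-time Probabilistic Prescreening

Let $G_{\rm F}>0$ be a constant such that
$$
\|\nabla_\theta\,\pi_\theta f\|\le G_{\rm F}\sqrt{\operatorname{Var}_{\pi_\theta}f}\quad\text{for all }\theta\text{ and all real }f.\tag{6}
$$
This is a bound of $G_{\rm F}^2$ on the operator norm of the Fisher information. By Cauchy–Schwarz, the score assumption of [1] implies (6) with $G_{\rm F}=G_{\max}$.

**Theorem 3 (Prescreening Theorem – One-shot game).** *Consider a raw-PQC policy satisfying (6), and a one-shot game with reward range $[0,1]$. Let $\epsilon>G_{\rm F}\Delta/2$ and $\tau:=(\epsilon/G_{\rm F}-\Delta/2)^2$. If $0<\mu_M\le\tau^2<1$, then*
$$
\Pr\big(\|\nabla\eta(\Theta)\|\ge\epsilon\big)\le
\exp\!\Big[-\Big(\sqrt{2\log(1/\mu_M)}-\sqrt{\log(1/\tau)}\Big)^2\Big].\tag{7}
$$
*For fixed $\tau$, the right side is $\mu_M^{2-o(1)}$ as $\mu_M\to0$.*

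*Conversely, for $G_{\rm F}=1$, $\epsilon=1/4$ and any $B\ge3$, there are examples with $\mu_M\to0$ in which this probability is at least $c\,\mu_M^2/\log(1/\mu_M)$.*

*Proof.* Put $\hat Q(a)=\mathbb E[g(\tilde Y)\mid A=a]$ and $f(a)=(\hat Q(a)-\mathbb E g(\tilde Y))^2$, where the last expectation is pooled over $\Theta$. Then $0\le f\le1$. By Pinsker's inequality, (3) and Theorem 2,
$$
\mathbb Ef(A)\le\tfrac12I(A;\tilde Y)\le\mu_M .
$$
Since $|Q-\hat Q|\le\Delta/2$, condition (6) gives
$$
\|\nabla\eta(\theta)\|\le G_{\rm F}\big(\sqrt{\pi_\theta f}+\Delta/2\big).
$$
The event in (7) therefore implies $\pi_\Theta f\ge\tau$. By Markov's inequality, (5) and $f^p\le f$,
$$
\Pr(\pi_\Theta f\ge\tau)\le\tau^{-(2p-1)}\mu_M^{2-1/p}.
$$
Choosing $p=\sqrt{\log(1/\mu_M)/(2\log(1/\tau))}\ge1$ yields (7). The examples are in Section IV A. ∎

The prescreening proposition of [1] requires two tail constants for the distribution of $M(\Theta)$. The bound (7) uses only its mean. Markov's inequality applied to (1) would give a bound that is linear in this mean.

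### C. Theorems on Trainability in Multiple Games

In a longer episode, the objective is a nonlinear function of the circuit outputs on many inputs. We need an inequality that covers all such functions.

Write $o_{x,a}(\theta)=\langle O_a\rangle_{x,\theta}$. For a smooth function $\Psi$ and $f(\theta)=\Psi(o(\theta))$, define
$$
Df(\theta):=\sum_{x,a}\Big|\frac{\partial\Psi}{\partial o_{x,a}}(o(\theta))\Big|,
\qquad
\Lambda:=\min\{P,\;L,\;e(1+2\log L)\}.
$$

**Theorem 4 (Depth-independent Poincaré and log-Sobolev inequalities).** *For every circuit in Definition 2 and observables with $\|O_a\|\le1$,*
$$
\operatorname{Var}f(\Theta)\le\Lambda\,\mathbb E(Df)^2 .
$$
*If $f>0$, then also*
$$
\operatorname{Ent}f(\Theta)\le\frac\Lambda2\,\mathbb E\frac{(Df)^2}{f}.
$$

The proof is in Appendix B. It writes every partial derivative as the projection of one vector onto a direction determined by the earlier angles. The $P$ contributions are then controlled by the increments of a single martingale.

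**Theorem 5 (Trainability Theorem – Multiple games).** *Consider any finite MDP, and a softmax-PQC policy that uses the same angles at every step.*

*(i) For any discount factor and either signal $Y_t$,*
$$
\operatorname{Var}\eta'(\Theta)\le\Lambda\beta^2\;\mathbb E\Big(\sqrt{2V(\Theta)M(\Theta)}+\Delta/2\Big)^2.\tag{8}
$$

*(ii) If $\gamma=1$, reward is paid only at the last step, and $Y_t=G_t$, then*
$$
I(\Theta;\tilde Y)\le\Lambda\beta^2T^2\mu_M.\tag{9}
$$

*Proof.* (i) Let $\mathrm{Adv}_t(s,a)=Q_t(s,a)-\sum_{a'}\pi_\theta(a'|s)Q_t(s,a')$. Applying the policy gradient formula to the variables $o_{x,a}$ gives
$$
\frac{\partial\eta'}{\partial o_{x,a}}
=\beta\sum_tc_t\sum_{s:\,x(s)=x}\Pr\nolimits_\theta(S_t=s)\,\pi_\theta(a|s)\,\mathrm{Adv}_t(s,a).\tag{10}
$$
Hence $D\eta'\le\beta\,\mathbb E_\theta|\mathrm{Adv}_J(S_J,A_J)|$.

We bound this expectation by the argument of [1]. Condition on $\bar S$, and split $Y$ into $g(\tilde Y)$ and the rounding error. The error contributes at most its standard deviation, which is at most $\Delta/2$. With $\bar g=\mathbb Eg(\tilde Y)$, the other part contributes
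$$
\sum_a\Big|\mathbb E\Big[(g(\tilde Y)-\bar g)\big(\Pr(a|\tilde Y)-\pi_\theta(a)\big)\Big]\Big|
\le\sqrt{2\operatorname{Var}(g(\tilde Y))\,I(A;\tilde Y)},
$$
by the Cauchy–Schwarz and Pinsker inequalities. Averaging over $\bar S$ and using Cauchy–Schwarz again gives $D\eta'\le\beta(\sqrt{2VM}+\Delta/2)$. Theorem 4 now proves (8).

(ii) All the $\tilde Y_t$ coincide. Let $f_y(\theta)=\Pr_\theta(\tilde Y=y)$. Softmax policies have full support, so $f_y$ is either positive everywhere or identically zero. We discard the zero functions.

Apply the unscaled form of (10) to the terminal reward $\mathbf 1\{\tilde Y=y\}$. This gives
$$
Df_y\le\beta\sum_{t,s}\Pr\nolimits_\theta(S_t=s,\tilde Y=y)\,
\big\|\Pr\nolimits_\theta(A_t=\cdot\mid s,y)-\pi_\theta(\cdot|s)\big\|_1 .
$$
The weights in this sum total $Tf_y$. By Cauchy–Schwarz and Pinsker,
$$
\sum_y\frac{(Df_y)^2}{f_y}\le2\beta^2T\sum_tI(A_t;\tilde Y\mid S_t)=2\beta^2T^2M(\theta).
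$$
Since $I(\Theta;\tilde Y)=\sum_y\operatorname{Ent}f_y(\Theta)$, Theorem 4 proves (9). ∎

The right side of (8) is the mean square of the right side of (1), with $G_{\max}$ replaced by $\beta\sqrt\Lambda$. Thus small MI-TET and fine bins certify concentration of the objective, with a constant that stays bounded as the circuit grows.

The variance in (8) cannot be replaced by the mean squared gradient norm. Splitting each rotation into $k$ consecutive rotations multiplies the latter by $k$, while $L$ and the distribution of the policy stay the same.

**Theorem 6 (Lower Bound – Multiple games).** *For every sufficiently large $m$ and every $T\ge m^7$, there are*

- *an undiscounted MDP with horizon $T$, two actions, a binary terminal reward $Y$ and at most $2^mT^5$ states, and*
- *a two-qubit softmax-PQC policy with $\beta=1$, $P=m$ and $L\le2^{m+2}$,*

*such that, with $Y_t=G_t$ and any $B\ge2$,*
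$$
I(\Theta;\tilde Y)\ge2\operatorname{Var}\eta(\Theta)\ge c\,mT^2\mu_M>0 .
$$

In this example $\Lambda\le m$, $V\le1/4$ and $\eta'=\eta/T$. Hence (9) is attained up to an absolute constant, and so is (8) as $\Delta\to0$. In particular, the factor $\log L$ cannot be replaced by $o(\log L)$.

## IV. Extremal Examples

### A. Optimality of Theorems 2 and 3

We use a rare threshold event, as in classical work on common randomness [16]. Rotate each of $m$ qubits by its own $R_y(\theta_j)$, and measure $\sigma_z$ on each. Given $\theta$, the outcomes $X_j\in\{\pm1\}$ are independent with means $\cos\theta_j$. For a threshold $b\ge1$, set
$$
X=m^{-1/2}\sum_jX_j,\qquad Y=A=\mathbf 1\{X\ge b\}.
$$
Then $\mathrm{Res}=0$ and $M(\theta)=h(\eta(\theta))$.

For any function $f$ of the outcomes,
$$
\operatorname{Cov}_\theta(f,X_j)=-\sin\theta_j\;\partial_j\mathbb E_\theta f.\tag{11}
$$
Since $\operatorname{Var}_\theta X_j=\sin^2\theta_j$, Bessel's inequality gives (6) with $G_{\rm F}=1$. Points where some $\sin\theta_j$ vanishes are covered by continuity. Summing (11) and applying Cauchy–Schwarz also gives
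$$
\|\nabla\eta(\theta)\|\ge\operatorname{Cov}_\theta(A,X).\tag{12}
$$

Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail, and let $N_1,N_2$ be independent standard normals. Fix $b$ and let $m\to\infty$. The conditional mean of $X$ converges in law to $N_1/\sqrt2$, and its conditional variance converges in probability to $1/2$. The Berry–Esseen theorem, applied conditionally on $\Theta$, gives
$$
\eta(\Theta)\Rightarrow\eta_*:=\bar\Phi(\sqrt2b-N_1),\qquad
\operatorname{Cov}_\Theta(A,X)\Rightarrow\frac{\varphi(\sqrt2b-N_1)}{\sqrt2}.\tag{13}
$$
The second limit also uses uniform integrability, which holds because the conditional variance is at most one. Consequently,
$$
\mu_M\to\mu(b):=\mathbb Eh(\eta_*),\qquad \text{MI-TET}_{\rm win}\to h(\bar\Phi(b)).
$$

Put $N_+=(N_1+N_2)/\sqrt2$, so that $\eta_*=\Pr(N_+\ge b\mid N_1)$. On the event $N_+\ge b$,
$$
\eta_*\ge\bar\Phi(N_2)\ge\varphi(|N_2|+1).
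$$
Moreover, $\mathbb E[N_2^2\mid N_+\ge b]=b^2/2+O(1)$. Using $h(z)\le z+z\log(1/z)$, we obtain
$$
\mu(b)\le\bar\Phi(b)\Big(1+\mathbb E[\log(1/\eta_*)\mid N_+\ge b]\Big)
\le\bar\Phi(b)\big(b^2/4+O(b)\big).
$$
On the other hand, $h(\bar\Phi(b))\ge\bar\Phi(b)\,b^2/2$. By (3), the limiting ratio $\mathrm{Expr}/\text{MI-TET}_{\rm win}$ is at least $1/2-O(1/b)$. This proves optimality in Theorem 2.

Theorem 2 also gives $\mu(b)\ge h(\bar\Phi(b))/2$, so $\mu(b)\asymp be^{-b^2/2}$. The second limit in (13) exceeds $1/4$ when $\sqrt2b-1/3<N_1<\sqrt2b$. This event has probability at least $\varphi(\sqrt2b)/3>e^{-b^2}/8$. For large $b$, and $m$ large in terms of $b$, inequality (12) therefore gives
$$
\Pr\big(\|\nabla\eta(\Theta)\|\ge1/4\big)\ge e^{-b^2}/8\ge c\,\frac{\mu_M^2}{\log(1/\mu_M)}.
$$
This completes the proof of Theorem 3. ∎

### B. Proof of Theorem 6

Represent angles in $(-\pi,\pi]$. The environment will use the agent's actions to estimate
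$$
\zeta(\theta):=\sum_{j=1}^m|\theta_j|,\qquad\text{for which}\quad\operatorname{Var}\zeta(\Theta)=m\pi^2/12,
$$
with mean squared error $O(1/T)$. It first estimates each angle and then measures one linear combination of them. This follows the two-stage sensing protocol of Qian et al. [17].

**The circuit.** An input is a pair $(v,k)$, where $k\in\{0,1\}$ and $v$ is either a coordinate vector or an element of $\{\pm1\}^m$. Thus $L\le2^{m+2}$.

Apply $R_y(\theta_1),\dots,R_y(\theta_m)$ to the first qubit. Conjugate the $j$th rotation by $\sigma_z$ if $v_j=-1$, and by a swap with the second qubit if $v_j=0$. Finish with $R_y(-k\pi/2)$. With actions $a=\pm1$ and $O_a=a\sigma_z$ on the first qubit, the mean action is
$$
\tanh\cos\big(\langle v,\theta\rangle-k\pi/2\big).
$$

The map $\Gamma(\alpha)=(\tanh\cos\alpha,\tanh\sin\alpha)$ is bi-Lipschitz from the circle to its image. For a given $v$, collect $n\le T$ actions for each $k$, and let $\hat\Gamma$ be the pair of sample means. Choose $\hat\alpha\in(2\pi/T)\mathbb Z\cap(-\pi,\pi]$ to minimize $|\Gamma(\hat\alpha)-\hat\Gamma|$. For $\alpha=\langle v,\theta\rangle$, the circular distance satisfies
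$$
\operatorname{dist}(\hat\alpha,\alpha)\le C\big(|\hat\Gamma-\Gamma(\alpha)|+1/T\big).
$$
Hoeffding's inequality then gives, for all $\theta$ and $u\ge0$,
$$
\Pr\nolimits_\theta\big(\operatorname{dist}(\hat\alpha,\alpha)\ge u\big)\le Ce^{-cnu^2}.\tag{14}
$$

**The environment.** It proceeds in three stages.

1. For each $j$ in turn, it computes an estimate $\hat\theta_j$ with $n_1=\lfloor T/(8m)\rfloor$. It retains only the signs $v_j=\operatorname{sign}\hat\theta_j$, with $\operatorname{sign}0=1$, and the sum $\zeta_0=\sum_j|\hat\theta_j|$.
2. It estimates $\langle v,\theta\rangle$ modulo $2\pi$ with $n_2=\lfloor T/8\rfloor$. Let $\hat\zeta$ be the real representative of this estimate closest to $\zeta_0$.
3. It waits until the last step. On entering that step, it moves to a state of reward $1$ with probability
$$
F:=\frac14+\frac{\hat\zeta+\pi}{2(m+2)\pi}\in\Big[\frac14,\frac34\Big],
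$$
and to a state of reward $0$ otherwise.

The first two stages take at most $T/2$ steps. A state records the time, the signs, a running sum with at most $mT$ values, and two counters. There are thus at most $2^mT^5$ states.

**The estimation error.** Let $e_j\in(-\pi,\pi]$ represent $\Theta_j-\hat\theta_j$ modulo $2\pi$, and put $\zeta_1=\zeta_0+\sum_jv_je_j$. Then $\zeta_1\equiv\langle v,\Theta\rangle\pmod{2\pi}$, and
$$
\zeta-\zeta_1=\sum_j\delta_j,\qquad\delta_j:=|\Theta_j|-|\hat\theta_j|-v_je_j .
$$
We always have $|\delta_j|\le2|e_j|$. Also $\delta_j=0$ whenever $|e_j|<d_j:=\operatorname{dist}(\Theta_j,\{0,\pi\})$. By (14) and Cauchy–Schwarz,
$$
\mathbb E[\delta_j^2\mid\Theta]\le Cn_1^{-1}e^{-cn_1d_j^2}.
$$
Since $d_j$ is uniform on $[0,\pi/2]$, we get $\mathbb E\delta_j^2\le Cn_1^{-3/2}$. As $T\ge m^7$,
$$
\mathbb E(\zeta-\zeta_1)^2\le Cm^2n_1^{-3/2}\le Cm^{7/2}T^{-3/2}\le C/T .
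$$

Let $e_*$ be the circular error in stage 2. If $|\zeta_1-\zeta_0|<1$ and $|e_*|<1$, the correct representative is selected, and $|\hat\zeta-\zeta_1|=|e_*|$. By (14), one of these two conditions fails with probability at most
$$
Cme^{-cn_1/m^2}+Ce^{-cn_2}\le Cme^{-cT^{4/7}}.
$$
In every case $|\hat\zeta-\zeta_1|\le(m+1)\pi$. Together with $\mathbb Ee_*^2\le C/T$, these bounds give
$$
\mathbb E(\hat\zeta-\zeta)^2\le C/T .
$$
It follows that $\mathbb E\operatorname{Var}(\hat\zeta\mid\Theta)\le C/T$ and, for large $m$, that $\operatorname{Var}\mathbb E[\hat\zeta\mid\Theta]\ge cm$. Since $F$ is affine in $\hat\zeta$ and $\eta(\theta)=\mathbb E_\theta F$,
$$
\operatorname{Var}\eta(\Theta)\ge c\,mT\;\mathbb E\operatorname{Var}(F\mid\Theta).\tag{15}
$$

**The value of MI-TET.** For $B\ge2$, the variable $\tilde Y$ is a relabeling of $Y$. Fix $\theta$. Before the last step, every action value lies in $[1/4,3/4]$. Bounding relative entropy by $\chi^2$ divergence gives
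$$
I(A_t;Y\mid S_t)\le\tfrac{16}3\,\mathbb E_\theta\,\mathrm{Adv}_t(S_t,A_t)^2 .
$$
At the last step, both sides vanish. All transitions that determine $F$ are deterministic, so the advantages are the increments of the Doob martingale of $F$. Hence $TM(\theta)\le\frac{16}3\operatorname{Var}_\theta F$.

Combining this with (15) gives $\operatorname{Var}\eta(\Theta)\ge c\,mT^2\mu_M$. Pinsker's inequality gives $I(\Theta;Y)\ge2\operatorname{Var}\eta(\Theta)$. This variance is positive, so (9) shows that $\mu_M>0$. ∎

## V. Conclusion and Future Works

### A. Summary and Value of Findings

Independent uniform angles constrain a quantum policy at every width and depth. For raw-PQC policies in one-shot games, they improve the coefficient in the expressivity theorem of [1] to exactly $1/2$ at initialization. Under bounded Fisher information, they also give a prescreening rule with optimal exponent $2$. For softmax-PQC policies in finite MDPs, MI-TET controls the variation of the objective with a factor logarithmic in the number of circuit inputs. An environment that adapts those inputs can force this factor.

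### B. Limitations and Future Directions

The results concern uniform initialization, and they do not describe windows collected during training. Theorems 2 and 3 require Born-rule sampling and one-shot games. Their optimal analogues for longer episodes remain open.

Theorem 6 fixes $\beta=1$ and requires $T\ge m^7$. It leaves open the optimal dependence on $\beta$, and on $L$ at short horizons. We also do not bound the gradient from below by MI-TET, which is a separate question raised in [1].

## Appendix A: Proof of the Hypercontractivity Theorem

The case $p=1$ is an equality. Assume $p>1$, and put $q=2p-1$.

**Lemma 1.** *If $0\le r\le a$ and $\alpha$ is uniform on the circle, then*
$$
\|a+r\cos\alpha\|_q\le\Big(\frac{(a+r)^p+(a-r)^p}{2}\Big)^{1/p}.
$$

*Proof.* By continuity, assume $r<a$. For $u\in[0,1]$, define
$$
\chi(u)=\tfrac12\big[(a+r\sqrt u)^q+(a-r\sqrt u)^q\big].
$$
The $q$th power of the left side is $\mathbb E\chi(\cos^2\alpha)$, and $\mathbb E\cos^2\alpha=1/2$. We have
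$$
\chi'(u)=\frac{q(q-1)r^2}{4}\int_0^1\big[(a+vr\sqrt u)^{q-2}+(a-vr\sqrt u)^{q-2}\big]\,dv .
$$
Thus $\chi$ is concave for $2\le q\le3$ and convex otherwise.

In the concave case, $\mathbb E\chi(\cos^2\alpha)\le\chi(1/2)$. For a uniform sign $\varepsilon$, Bonami's inequality [10] states that $\|a+\rho r\varepsilon\|_q\le\|a+r\varepsilon\|_p$ when $\rho^2\le(p-1)/(q-1)$. Taking $\rho^2=1/2$ proves the claim.

In the convex case, $\mathbb E\chi(\cos^2\alpha)\le(\chi(0)+\chi(1))/2$. By homogeneity, normalize
$$
(a+r)^p=1+s=:y,\qquad(a-r)^p=1-s=:z,
$$
and put $\nu=1/p$. Then $a=(y^\nu+z^\nu)/2$ and $q\nu=2-\nu$. It suffices to show that
$$
K(s):=\chi(0)+\chi(1)=a^q+\tfrac12(y^{2-\nu}+z^{2-\nu})\le2 .
$$
We have $K(0)=2$ and
$$
K'(s)=\frac{2-\nu}{2}\,(y^{1-\nu}-z^{1-\nu})\Big[1-\frac{a^{q-1}}{(yz)^{1-\nu}}\Big].
$$
The arithmetic–geometric mean inequality gives $a\ge(yz)^{\nu/2}$, and $(q-1)\nu/2=1-\nu$. Hence $K'\le0$. ∎

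For a rotation $R(\alpha)=e^{-i\alpha H/2}$ and an operator $X$, write $X_\alpha=R(\alpha)^\dagger XR(\alpha)$ and $\mathcal P(X)=(X+HXH)/2$. Since $H^2=I$,
$$
X_\alpha=\mathcal P(X)+(X-\mathcal P(X))\,e^{-i\alpha H}.\tag{A1}
$$
So $\mathcal P(X)$ is both the average of $X_\alpha$ over the circle and its average over any antipodal pair. The next lemma chooses the pair on which the expectation value varies most.

**Lemma 2.** *For every state $|\psi\rangle$, every $E\succeq0$ and uniform $\alpha$,*
$$
\big\|\langle\psi|E_\alpha|\psi\rangle\big\|_q\le\langle\psi|\,\mathcal P(E^p)^{1/p}\,|\psi\rangle .
$$

*Proof.* By (A1), $\langle\psi|E_\alpha|\psi\rangle=a+r\cos(\alpha-\alpha_0)$ for some $\alpha_0$ and $r\ge0$. Positivity gives $r\le a$. Put $E_+=E_{\alpha_0}$ and $E_-=E_{\alpha_0+\pi}$. Their expectations are $a\pm r$, and $E_+^p+E_-^p=2\mathcal P(E^p)$.

The function $z\mapsto z^{1/p}$ is operator concave [18, Chapter V]. For $0<w<1$, this gives
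$$
(E_+^p+E_-^p)^{1/p}
=\Big(w\frac{E_+^p}{w}+(1-w)\frac{E_-^p}{1-w}\Big)^{1/p}
\succeq w^{1-1/p}E_++(1-w)^{1-1/p}E_- .
$$
Take the expectation in $|\psi\rangle$, and then the supremum over $w$. By the equality case of Hölder's inequality, the right side becomes $((a+r)^p+(a-r)^p)^{1/p}$. Divide by $2^{1/p}$ and apply Lemma 1. ∎

*Proof of Theorem 1.* We use induction on $P$. For $P=0$, the claim is Jensen's inequality.

For $P\ge1$, let $|\psi'\rangle$ be the state just before the last rotation. It depends only on $\Theta_1,\dots,\Theta_{P-1}$. Put $E'=W_P^\dagger EW_P$ and $E''=\mathcal P(E'^{\,p})^{1/p}$, with $\mathcal P$ defined by $H_P$. Apply Lemma 2 with the earlier angles fixed, and then the induction hypothesis to $E''$:
$$
\|\langle E\rangle_\Theta\|_q
\le\|\langle\psi'|E''|\psi'\rangle\|_q
\le\big(\mathbb E\langle\psi'|\mathcal P(E'^{\,p})|\psi'\rangle\big)^{1/p}
=\big(\mathbb E\langle E^p\rangle_\Theta\big)^{1/p}.
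$$
The last equality follows from (A1). ∎

## Appendix B: Proof of the Poincaré and Log-Sobolev Inequalities

We use two known facts. First, smooth functions on the circle of length $2\pi$, with the uniform measure, satisfy
$$
\operatorname{Var}f\le\mathbb Ef'^2,\qquad
\operatorname{Ent}f\le\tfrac12\,\mathbb E[f'^2/f]\quad(f>0).\tag{B1}
$$
These are Wirtinger's inequality and the log-Sobolev inequality of [19].

Second, for $1<r\le2$, the $L^r$ norm satisfies [15]
$$
\|y+z\|_r^2+\|y-z\|_r^2\ge2\|y\|_r^2+2(r-1)\|z\|_r^2 .
$$
A real Hilbert space embeds isometrically in $L^r$ through Gaussian variables. The same inequality therefore holds for tuples $u=(u_x)_{x\le L}$ of Hilbert-space vectors, with $\|u\|_r=(\sum_x\|u_x\|^r)^{1/r}$.

It follows that $\lambda\mapsto\|y+\lambda z\|_r^2-(r-1)\lambda^2\|z\|_r^2$ is convex. Comparing with the tangent at zero gives
$$
\|y+z\|_r^2\ge\|y\|_r^2+\ell_y(z)+(r-1)\|z\|_r^2,
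$$
where $\ell_y$ is the derivative of $\|\cdot\|_r^2$ at $y$. For a bounded martingale $u_0,\dots,u_P$, the linear terms have mean zero, so
$$
(r-1)\sum_j\mathbb E\|u_j-u_{j-1}\|_r^2\le\mathbb E\|u_P\|_r^2 .\tag{B2}
$$

**Representation of the derivatives.** Let $U_{x,<j}$ be the part of the circuit before $R_j$. Define
$$
k_{j,x}=-i\,U_{x,<j}^\dagger H_jU_{x,<j}|0\rangle,\qquad
\xi_x=\sum_a\frac{\partial\Psi}{\partial o_{x,a}}\;U_x^\dagger O_aU_x|0\rangle .
$$
Each $k_{j,x}$ is a unit vector that depends only on $\theta_1,\dots,\theta_{j-1}$. Also $\|\xi\|_1\le Df$. Since $\partial_j|\psi_x\rangle=\frac12U_xk_{j,x}$, the chain rule gives
$$
\partial_jf=\sum_x\operatorname{Re}\langle k_{j,x}|\xi_x\rangle=:\langle k_j,\xi\rangle .
$$
Let $f_j$ and $\xi^{(j)}$ be the conditional expectations of $f$ and $\xi$ given $\Theta_1,\dots,\Theta_j$. Averaging over the later angles gives the first identity below. Averaging it over $\Theta_j$, and using periodicity, gives the second:
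$$
\partial_jf_j=\langle k_j,\xi^{(j)}\rangle,\qquad\langle k_j,\xi^{(j-1)}\rangle=0.\tag{B3}
$$

**The martingale estimate.** Let $\omega>0$ be a smooth function of $\theta$ with mean one, and let $\omega_j$ be its conditional expectations. Write $\mathbb E_\omega$ for expectation under the density $\omega$. Then
$$
u_j:=\xi^{(j)}/\omega_j=\mathbb E_\omega[\xi/\omega\mid\Theta_1,\dots,\Theta_j]
$$
is a martingale under $\mathbb E_\omega$. By (B3),
$$
\partial_jf_j/\omega_j=\langle k_j,u_j\rangle=\langle k_j,u_j-u_{j-1}\rangle .
$$
Let $r'\ge2$ be the exponent conjugate to $r$, so that $\|k_j\|_{r'}=L^{1/r'}$ and $1/(r-1)=r'-1$. Hölder's inequality, (B2) and $\|\xi\|_r\le\|\xi\|_1$ give
$$
\sum_j\mathbb E\frac{(\partial_jf_j)^2}{\omega_j}
\le L^{2/r'}\sum_j\mathbb E_\omega\|u_j-u_{j-1}\|_r^2
\le(r'-1)L^{2/r'}\,\mathbb E\frac{(Df)^2}{\omega}.
$$
The prefactor equals $L$ at $r'=2$, and it is at most $e(1+2\log L)$ at $r'=2+2\log L$. The prefactor $P$ is also valid, because $|\langle k_j,u_j\rangle|\le\|u_j\|_1$ and $\mathbb E_\omega\|u_j\|_1^2\le\mathbb E_\omega\|u_P\|_1^2$. Hence
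$$
\sum_j\mathbb E\frac{(\partial_jf_j)^2}{\omega_j}\le\Lambda\,\mathbb E\frac{(Df)^2}{\omega}.\tag{B4}
$$

**Conclusion.** Variance and entropy decompose as
$$
\operatorname{Var}f=\sum_j\mathbb E\operatorname{Var}_{\Theta_j}f_j,\qquad
\operatorname{Ent}f=\sum_j\mathbb E\operatorname{Ent}_{\Theta_j}f_j .
$$
Apply (B1) to each term. Then use (B4) with $\omega=1$ for the variance, and with $\omega=f/\mathbb Ef$ for the entropy. This proves Theorem 4. ∎
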